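# The Asymptotically Optimal Energy Efficiency of a Server Farm without Job Rejection Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the job-assignment problem of Fu and Moran. Servers with finite buffers are divided into groups, each job type may use only some groups, and a job may not be rejected while an available server has room. The objective is throughput per unit of power, in the limit where server numbers and arrival rates grow in proportion. A priority policy is known to be asymptotically optimal for one job type or in heavy traffic.

We show that the general problem has no exact algorithmic solution. We construct one fixed farm, with Poisson arrivals, exponential job sizes and two kinds of servers, for which it is undecidable, given rational arrival rates, whether the asymptotically optimal energy efficiency equals $1/3$. If the extra power $Q$ drawn by a busy inefficient server is also given, in binary, then approximating the optimum within a factor $Q^{1-\epsilon}$ is PSPACE-hard, although every policy is within a factor $O(Q)$. For some arrival rates, time-varying priorities are asymptotically optimal while every static priority policy loses a factor of order $Q$. If the farm is part of the input, the same approximation problem is NP-hard even with polynomially bounded integer data. The results hold for every common buffer size, including that of the Erlang loss model.

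## I. Introduction

Servers account for much of the electricity used by data centers, and a large farm contains machines of different efficiencies. Its energy bill therefore depends on where jobs are sent. The farm has too many states for dynamic programming, so the usual aim is a policy that becomes optimal as the farm grows.

Fu and Moran [1] study this question in a model with two practical restrictions. Each job can use only certain *available* servers, and a *fairness* rule forbids rejecting a job while one of them has room. Their policy, PAS, prefers the most efficient available server. For exponential job sizes, they show that it is asymptotically optimal when there is one job type or a heavy-traffic condition holds. Outside these cases, they remark that even their relaxed benchmark has no evident efficient computation.

One would expect a better relaxation to settle the remaining cases. The number of groups is fixed, each server is a birth–death process, and with rejection allowed the limit is the value of a transportation problem.

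Our primary contribution is to show that this expectation fails. For one fixed farm, the asymptotic optimum cannot be compared with a given rational number by any algorithm, and it is PSPACE-hard to approximate substantially better than an arbitrary policy does (Theorem 1). In particular, no effectively constructed finite linear or semidefinite relaxation with rational data is asymptotically exact for the model of [1].

The mechanism is as follows. Under the fairness rule, a job can be turned away only by keeping its groups full. A job with two efficient groups avoids an inefficient one only if one of the two has room. At a critical load, these requirements force the nearly full groups to form a maximum-weight independent set of a graph. Each such set moves vacancies among the other groups in a prescribed direction. We choose the directions so that the motion can continue forever exactly when a given Turing machine can run forever.

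There are two secondary contributions.

- For the class of farms used here, we prove that the limit of the optimal efficiency exists. On the fixed farm, there are arrival rates for which time-varying priorities attain it, while every static priority policy loses the largest possible factor, up to a constant.
- When the farm is part of the input, we prove NP-hardness of approximation with polynomially bounded integer data (Theorem 2). Thus the difficulty does not depend on very precise arrival rates.

Section II reviews related work. Section III describes the model, and Section IV states the problem and the theorems. Section V constructs the policies, Section VI analyzes their deviation, and Section VII concludes. The longer proofs are in the appendices.

## II. Other Related Work

The approach of [1] comes from Whittle's relaxation [4] and the theorem of Weber and Weiss [5]. It was applied without availability restrictions in [2] and with several power modes in [3]. The authors of [3] note that the fairness rule takes the problem outside the standard restless bandit model. Papadimitriou and Tsitsiklis [6] proved that restless bandits are PSPACE-hard. Their instances have a growing number of individually specified arms, so that result does not address a limit with finitely many groups.

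Hunt and Kurtz [7] showed that vacancies in a large loss network evolve on a fast time scale, and we work on that scale. When admission control is allowed, policies derived from a linear program are asymptotically optimal [8]. Finer deviation bounds for such models appear in [9], [10].

Gamarnik [11] and Gamarnik and Katz [12] proved that stability is undecidable for certain queueing systems under specified policies. The networks in [12] are deterministic and grow with the simulated machine. Our network is fixed and stochastic, each job visits at most one server, and the lower bound covers all policies.

We use Hooper's theorem [13] on Turing machine immortality. Encoding tapes by piecewise affine maps, and combining this with Hooper's theorem, are established techniques [14], [15]. Computation by piecewise constant drifts appears in [16]. Using a conserved total to make a lossy simulation exact is an idea from the theory of reset nets [17], [18]. The new step here is to make the fairness rule enforce such dynamics against every policy, with a quantitative error bound.

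## III. Model

In the model of [1], each server group has a size, a service rate, a buffer size, and busy and idle powers. Each job type has a Poisson arrival stream and a set of available groups. Servers use processor sharing, and we take job sizes to be exponential with unit mean. A job is assigned on arrival, and is blocked if and only if all its available servers are full. Group sizes and arrival rates are proportional to a scaling parameter $h\in\mathbb N$. The farm starts empty.

We need only a special case. Fix any buffer size $B\ge1$. A *pair farm* is specified by a graph $(\mathcal V,\mathcal J)$, positive integers $d_k$ and rates $\alpha_k\ge0$ for $k\in\mathcal V$, rates $\lambda_j>0$ for $j\in\mathcal J$, and a number $Q\ge4$. We put $d=\sum_kd_k$ and require $\sum_j\lambda_j<d$.

- Every server has service rate $1$, buffer size $B$ and idle power $1$.
- Vertex $k$ is an *efficient* group of $d_kh$ servers with busy power $2$.
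- One *backup* group has $dh$ servers with busy power $1+Q$.
- *Captive* jobs of vertex $k$ arrive at rate $\alpha_kh$ and can use only group $k$.
- *Flexible* jobs of type $j=\{k,l\}$ arrive at rate $\lambda_jh$ and can use $k$, $l$ and the backup.

A flexible job *overflows* if it is not placed in an efficient group. Define
$$
\Lambda_k=\alpha_k+\sum_{j\ni k}\lambda_j,\qquad W=\sum_k\alpha_k+\sum_j\lambda_j-d .
$$

From now on, time is measured in units of $1/h$, so the arrival rates are $\alpha_k$ and $\lambda_j$. Let $v_k$ be the number of vacant buffer slots in group $k$. We generate departures from a Poisson stream of *ticks* of rate $d_k$. Each tick selects a uniformly random server of the group. It creates a vacancy if that server is busy, and is *wasted* otherwise. There are at most $v_k$ idle servers, so ticks are wasted at rate at most $v_k/h$.

We write $|\cdot|$ for the $\ell_1$ norm. The positive constants $C,c$ may change from line to line and never depend on $h$.

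## IV. Stochastic Optimization Problem

Policies may be randomized and may depend on time and history. The *energy efficiency* of a policy is the lower limit of expected completed jobs divided by expected energy used. Let $e_h^*$ be its supremum at scale $h$.

The state space is finite and the empty state is always reachable. Hence every limit point of expected state–action frequencies is realized by a stationary randomized policy [19, Sec. 8.9]. It suffices to prove impossibility results for such policies in steady state.

Let $x\le d$ and $z\le d$ be the throughputs of the efficient groups and the backup, and let $\zeta$ be the overflow rate. The efficiency $e$ satisfies
$$
e=\frac{x+z}{2d+x+Qz},\qquad
\frac13-e=\frac{2(d-x)+(Q-3)z}{3(2d+x+Qz)}\ge0. \tag{1}
$$
A flexible job is blocked only when the backup is full, and then all backup servers are busy. Since $\sum_j\lambda_j<d$, flexible jobs are blocked at rate at most $z$. Consequently
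$$
\frac\zeta2\le z\le\zeta,\qquad e\le\frac{4d}{Q\zeta},\qquad x+2z\ge\sum_j\lambda_j. \tag{2}
$$

Write $\pi_k(n)=\mathbb P(v_k=n)$. By fairness, a captive job is accepted whenever $v_k>0$. Therefore $x=\sum_k\alpha_k(1-\pi_k(0))+\sum_j\lambda_j-\zeta$, and $x\le d$ gives
$$
\sum_k\alpha_k\pi_k(0)\ge W-\zeta. \tag{3}
$$

**Proposition 1.** *For every pair farm, $e^*=\lim_{h\to\infty}e_h^*$ exists.*

The proof is in Appendix A.

A *list* for a flexible job is an ordering of its three groups. The job joins the first group on the list that has a vacancy. Any rule for choosing lists respects fairness.

In a *static priority policy*, the backup is always last, and each job draws its list independently from a distribution depending only on its type and on $h$. Any stationary rule may be used within a group. This includes PAS with ties broken by a fixed ranking of the groups.

**Theorem 1.** *There are a fixed graph, fixed group sizes $d_k$ and fixed captive rates $\alpha_k$ with the following properties for every $B\ge1$. The input is a vector of rational flexible rates, written in binary.*

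1. *For $Q=4$, it is undecidable whether $e^*=1/3$.*
2. *Fix $\epsilon\in(0,1)$, and let $Q$ also be given in binary. It is PSPACE-hard to distinguish $e^*=1/3$ from $e^*\le Q^{-1+\epsilon}$.*
3. *There is a rate vector such that, for every $Q\ge4$, we have $e^*=1/3$, while every static priority policy has efficiency at most $C/Q$ for all large $h$.*

*All the rates used lie in a fixed compact subset of $(0,\infty)$. On these instances, every policy has efficiency at least $c/Q$. The constants $C,c$ are absolute.*

The first assertion has a counterpart that does not involve energy.

**Corollary 1.** *There is a fixed Erlang loss system with identical servers, in which each job type can use at most two groups, for which the following is undecidable. Given rational arrival rates, can fair policies make the blocking probabilities of all two-group types tend to zero as $h\to\infty$?*

**Theorem 2.** *Fix $B\ge1$ and $\epsilon\in(0,1)$, and let the whole pair farm be the input. It is NP-hard to distinguish $e^*\ge1/4$ from $e^*\le Q^{-1+\epsilon}$, even when all parameters are integers bounded by a polynomial in the number of groups.*

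Theorem 1 and Corollary 1 are proved in Section VI, and Theorem 2 in Appendix D.

## V. Priority-Style Policies

### A. Shadow Policies

An *ideal process* $\tilde v(t)\in\mathbb Z_+^{\mathcal V}$ is driven by the same arrivals and ticks as the farm. It chooses the lists non-anticipatively and places jobs by the same rules, with three differences:

- every tick creates a vacancy;
- its backup is never full;
- it may add or delete vacancies at any time.

We require that it send a job to the backup only when the backup heads the list. The dispatcher can simulate an ideal process by generating the wasted ticks itself. The *shadow policy* uses the resulting lists in the real farm.

**Lemma 1.** *Suppose that, during $[0,t]$, an ideal process makes in expectation at most $at+o(t)$ additions, at most $bt+o(t)$ deletions, and $\tilde\zeta t+o(t)$ overflows. Suppose also that $\mathbb E|\tilde v(t)|\le\bar v$ for all $t$. Put $\xi=a+\bar v/h+C\exp(-ch)$. Then all limit points of the long-run rates of the shadow policy satisfy*
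$$
x\ge d-b-\xi,\qquad \tilde\zeta-\xi\le z\le\zeta\le\tilde\zeta+\xi .
$$

### B. Regimes

A *regime* specifies an independent set $I$ of *closed* vertices, each with $d_l<\Lambda_l$. The other vertices are *open*. A flexible job lists its closed endpoint first if it has one. Otherwise it draws its first endpoint with probabilities specified by the regime. The backup is last.

The *drift* of the regime is zero on $I$. For an open vertex $k$, it is
$$
\delta(k)=d_k-\alpha_k-\sum_{j=\{k,l\}}\lambda_jq_j(k). \tag{4}
$$
Here $q_j(k)=1-d_l/\Lambda_l$ if $l$ is closed, and otherwise $q_j(k)$ is the probability of listing $k$ first. Summing (4) gives
$$
\sum_k\delta(k)=\sum_{l\in I}\alpha_l\Bigl(1-\frac{d_l}{\Lambda_l}\Bigr)-W. \tag{5}
$$

**Lemma 2.** *Let $w\ge1$ and $0\le\tau\le w$. Let $y\ge0$ vanish on $I$ and satisfy $y+\tau\delta\ge0$. Start an ideal process at $\lceil y\rceil$ and run the regime for time $\tau$, adding a vacancy whenever a job reaches an open vertex that has none. Then no job overflows, the expected number of additions is at most $C\sqrt w$, and*
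$$
\mathbb E\sup_{t\le\tau}|\tilde v(t)-y-t\delta|\le C\sqrt w .
$$

Both lemmas are proved in Appendix A.

## VI. Deviation Analysis

### A. Affine Systems

An *affine system* consists of $41$ *pieces*. Piece $p$ has a closed, possibly degenerate, rational box $U_p\subset[0,1]^6$ and a rational affine map $f_p:U_p\to[0,1]^6$. Boxes may overlap.

An *$\eta$-orbit* is a sequence $(p_t,u^t)$ with $u^t\in U_{p_t}$ and $\|u^{t+1}-f_{p_t}(u^t)\|_\infty\le\eta$. An *orbit* is a $0$-orbit.

A deterministic one-tape Turing machine is *immortal* if it runs forever from some configuration, with any state and any infinite tape contents allowed. Immortality is undecidable [13]. If a machine is not immortal, compactness of the configuration space gives a uniform bound on the lengths of its runs.

**Lemma 3.** *From a machine $\mathsf T$ one can compute, in polynomial time, an affine system and an integer $n$ polynomial in the size of $\mathsf T$, such that:*

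1. *If $\mathsf T$ is immortal, the system has an infinite orbit.*
2. *If $\mathsf T$ is not immortal and every run visits at most $S$ cells, the system has no $\eta$-orbit of length $N$, for some $\eta\le1/2$ and $N$ with $N/\eta\le2^{CnS}$.*

The proof is in Appendix C.

### B. The Fixed Farm

Encode $u\in[0,1]^6$ by the probability vector
$$
\beta(u)=\Bigl(\frac{u_1}6,\ldots,\frac{u_6}6,\;1-\frac16\sum_ru_r\Bigr).
$$
For each piece $p$ and *layer* $\ell\in\mathbb Z/3\mathbb Z$, take a *bank* $(p,\ell)$ of seven vertices. These form the set $\mathcal D$ of $861$ *data vertices*.

A *mode* $m$ consists of a source bank $(p,\ell)$, a target bank $(p',\ell+1)$, and one of the $64$ corners $u$ of $U_p$, counted with repetition. There are $M=41^2\cdot3\cdot64$ modes. Let $\mathcal D_m$ be the fourteen vertices of the two banks.

Define $\delta_m\in\mathbb R^{\mathcal D}$ to be $-\beta(u)$ on the source bank, $\beta(f_p(u))$ on the target bank, and zero elsewhere. Its coordinates sum to zero, and $|\delta_m|=2$.

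The vertices of the farm are the data vertices, the modes, and a vertex $0$. The captive rates are
$$
\alpha_i=8M-4\quad(i\in\mathcal D),\qquad \alpha_m=A:=112M,\qquad\alpha_0=0.
$$
The edges and their rates are as follows.

| Edge | Rate |
|---|---|
| $\{m,i\}$, for $i\in\mathcal D_m$ | $\lambda_{mi}=4-2\delta_m(i)\in[2,6]$ |
| $\{m,m'\}$, for distinct modes | $2$ |
| $\{m,0\}$ | $A+56$ |
| $\{i,0\}$, for $i\in\mathcal D$ | $8M-\sum_{m:\,i\in\mathcal D_m}\lambda_{mi}\ge2M$ |

Since $\sum_{i\in\mathcal D_m}\lambda_{mi}=56$, every $\Lambda_k$ is an even integer independent of the affine system. Set
$$
d_k=\Lambda_k/2\qquad(k\ne0).
$$
In particular, $d_i-\alpha_i=2$ and $d_m-\alpha_m=56+(M-1)$.

Give a set of vertices the weight $g(I)=\sum_{k\in I}\alpha_k/2$. The independent sets
$$
I_m=\{m\}\cup(\mathcal D\setminus\mathcal D_m)
$$
all have the same weight. Choose
$$
d_0=\frac{\Lambda_0}2+\frac12\sum_k\alpha_k-g(I_m).
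$$
This is a positive integer, and it makes $W=g(I_m)$. Since $W<\sum_k\alpha_k$, we have $\sum_j\lambda_j<d$, as required.

Every other independent set is $\{0\}$, a subset of $\mathcal D$, or a proper subset of some $I_m$. Since $g(\mathcal D)=W-28$, we obtain
$$
g(I)\le W-28\quad\text{for every independent }I\notin\{I_m\}_m. \tag{6}
$$

Only the flexible rates depend on the affine system, and they stay in a fixed compact subset of $(0,\infty)$. **For this farm, the constants below are independent of the affine system and of $Q$.**

### C. Deviation Bounds

**Proposition 2.** *If the affine system has an infinite orbit, there are policies with*
$$
x\ge d-Ch^{-1/3},\qquad \zeta\le Ch^{-1/3}.
$$
*Their lists end with the backup and are drawn independently of the state. Hence $1/3-e_h^*\le CQh^{-1/3}$.*

*Proof.* For each mode $m$, we construct a regime with closed set $I_m$ whose drift is $\delta_m$ on $\mathcal D$ and zero elsewhere.

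On an edge between $i\in\mathcal D_m$ and another open vertex, list the other vertex first. The only closed neighbor of $i$ is $m$, so (4) gives $\delta(i)=2-\lambda_{mi}/2=\delta_m(i)$.

Split edges between open modes evenly. Excluding its edge to $0$, an open mode $m'$ then has drift
$$
28-\frac12\sum_{i\in\mathcal D_m\cap\mathcal D_{m'}}\lambda_{m'i}\in[0,28].
$$
Choose the probability on $\{m',0\}$ to cancel this quantity. By (5), the total drift is $g(I_m)-W=0$, so vertex $0$ also has zero drift.

Let $(p_t,u^t)$ be an infinite orbit, and put $w=h^{2/3}$. At the start of step $t$, the nominal vacancy vector is $w\beta(u^t)$ on bank $(p_t,t\bmod3)$ and zero elsewhere. Write $u^t$ as a convex combination of the corners of $U_{p_t}$. For each corner in turn, run the corresponding mode, with target $(p_{t+1},t+1\bmod3)$, for $w$ times the coefficient of that corner.

The nominal vector stays nonnegative and supported on these two banks. Because $\beta$ and $f_{p_t}$ are affine, it ends as $w\beta(u^{t+1})$ on the target bank and zero elsewhere.

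Apply Lemma 2 to each stage, and reset the ideal process to the rounded nominal vector between stages. There are at most $64$ stages per time $w$. Thus Lemma 1 applies with $a,b\le Cw^{-1/2}$, $\bar v\le Cw$ and $\tilde\zeta=0$. The last assertion follows from (1). ∎

The converse applies to every policy.

**Proposition 3.** *Suppose the affine system has no $\eta$-orbit of length $N$, where $\eta\le1/2$. For $h\ge(N/\eta)^C$, every policy has $\zeta\ge(\eta/N)^C$.*

**Proposition 4.** *For every affine system and all $h\ge C$, every static priority policy has $\zeta\ge c$.*

Both propositions are proved in Appendix B.

### D. Proofs of Theorem 1 and Corollary 1

*Part 1.* Apply Lemma 3 to a machine $\mathsf T$ and compute the rates above. If $\mathsf T$ is immortal, Proposition 2 gives $e^*=1/3$. Otherwise Proposition 3 bounds $\zeta$ away from zero for large $h$. For $Q=4$, (1) and (2) give $1/3-e\ge\zeta/(42d)$, so $e^*<1/3$. Hooper's theorem completes the proof.

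*Part 2.* Fix a polynomial-space decider for a PSPACE-complete language, and an input. Choose a polynomially bounded $S$ such that the decider uses at most $S$ cells and fewer than $2^S-1$ steps.

Build a machine $\mathsf T$ of polynomial size that records its own head position in $\{1,\ldots,S\}$ in its state, and halts rather than leave this range. Its state also holds the decider's state and head position. A second tape track holds an $S$-bit counter.

The machine works in rounds, each a sweep to the right and back. A round simulates one step and increments the counter. The machine halts on rejection or counter overflow. After acceptance, it spends one round restoring the initial configuration and clearing the counter.

From any configuration, $\mathsf T$ either halts or eventually performs a complete restoring round, after which it follows the true computation. It is therefore immortal exactly when the input is accepted. Every run visits at most $S$ cells.

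Acceptance gives $e^*=1/3$. Rejection gives $\zeta\ge2^{-CnS}$ for large $h$, and hence $e^*\le4d\,2^{CnS}/Q$ by (2). An integer $Q\ge(4d\,2^{CnS})^{1/\epsilon}$ with polynomially many bits completes the reduction.

*Part 3.* Take any immortal machine, and apply Propositions 2 and 4 together with (2).

Finally, (2) gives $x+z\ge c$ under every policy. By (1), $e\ge(x+z)/(2d+Q(x+z))\ge c/Q$. ∎

For Corollary 1, take $B=1$ and remove the backup. Then $\zeta$ is the blocking rate of the flexible types. The policies of Proposition 2 remain fair, because they list the backup last. Conversely, any fair policy without the backup extends to the pair farm by offering its blocked flexible jobs to the backup. Proposition 3 therefore applies to it. ∎

*Remark.* The fairness rule is essential. Suppose rejection is allowed, and offer each vertex half of every stream that can reach it. Each $k\ne0$ receives load $d_k$, while vertex $0$ lacks $\frac12\sum_k\alpha_k-W\le MA/2$. This shortfall is removed by letting each mode take up to $A/2$ more captive load and correspondingly less from its edge to $0$. If only idle servers are used, every efficient group is now a critically loaded Erlang system. Thus the limiting efficiency is $1/3$ for every affine system.

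## VII. Conclusions

We have shown that the asymptotic optimum in the model of [1] has no decidable exact description, even for one fixed farm with exponential job sizes. It is also hard to approximate, and static priorities can lose an arbitrarily large factor. An exact general theory must therefore restrict the instances or relax the fairness rule.

The fixed farm has about $3.2\times10^5$ groups, a number we have not tried to minimize. The undecidability concerns exact comparison at a critical load. We have not determined whether $e^*$ can be computed to any prescribed accuracy when running time is unrestricted, or how few groups suffice for hardness.

## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

Each job in the backup leaves at rate at least $1/(Bh)$. Under any policy, their number is therefore dominated by a Poisson variable of mean $Bh\sum_j\lambda_j<Bdh$. Hence the backup is full with probability at most $\exp(-ch)$ at every time.

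*Proof of Lemma 1.* Let $D=\sum_k(\tilde v_k-v_k)^+$. Call an arrival *lost* if the ideal process places it in an efficient group and the farm does not. Consider an arrival while the real backup is not full.

- If both systems treat it alike, $D$ is unchanged.
- If the ideal process accepts it at an earlier group $k$ than the farm, or the farm blocks it, then $v_k=0<\tilde v_k$. The term of $k$ falls by one. At most one other term rises, by at most one, and none rises if the arrival is lost.
- If the farm accepts it at an earlier group $k$, or the ideal process blocks it, then $\tilde v_k=0<v_k$. No term rises, and the arrival is not lost.

Thus such arrivals never increase $D$, and each lost one decreases it by one.

The only events that can increase $D$ are additions, arrivals finding the backup full, and wasted ticks at a vertex with $v_k\le\tilde v_k$. Each increases it by at most one. Events of the last kind have total intensity at most $|\tilde v|/h$. Since $D\ge0$, lost arrivals have long-run rate at most $\xi$.

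The ideal process places jobs in efficient groups at rate at least $d-b$. This gives $x\ge d-b-\xi$ and $\zeta\le\tilde\zeta+\xi$. Each ideal overflow has the backup first on its list, so it enters the real backup unless that is full. Hence $z\ge\tilde\zeta-\xi$. ∎

*Proof of Proposition 1.* Run an optimal stationary policy at scale $h_0$. Its vacancy counts form an ideal process: regard a wasted tick as a creation followed by a deletion, and put the selected group first on each list, using the backup for every overflow.

If its throughputs are $x_0,z_0$, then $a=0$, $b=d-x_0$, $\bar v=Bdh_0$ and $|\tilde\zeta-z_0|\le C\exp(-ch_0)$. The efficiency in (1) is increasing in $x$ and Lipschitz in $(x,z)$. For $h\ge h_0$, Lemma 1 therefore gives
$$
e_h^*\ge e_{h_0}^*-C\bigl(h_0/h+\exp(-ch_0)\bigr),
$$
where $C$ may depend on $B$ and $Q$. Letting $h\to\infty$ and then $h_0\to\infty$ shows that $\liminf e_h^*\ge\limsup e_h^*$. ∎

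*Proof of Lemma 2.* Every job that can use a closed vertex $l$ tries it first. Thus $\tilde v_l$ is an initially empty M/M/1 queue with rates $d_l<\Lambda_l$. Reflection and Doob's inequality give $\mathbb E\sup_{t\le\tau}\tilde v_l(t)\le C\sqrt w$. Moreover,
$$
\tilde v_l(t)-d_lt+\Lambda_l\int_0^t\mathbf 1\{\tilde v_l(s)>0\}\,ds
$$
is a martingale with variance at most $Ct$. The time up to $t$ during which $\tilde v_l=0$ is therefore $(1-d_l/\Lambda_l)t$, up to an error whose supremum has mean at most $C\sqrt w$.

For an open vertex $k$, it follows that the number of ticks minus the number of jobs reaching $k$ equals $t\delta(k)+R_k(t)$, where $\mathbb E\sup_{t\le\tau}|R_k(t)|\le C\sqrt w$. Since $y_k+t\delta(k)\ge0$ on $[0,\tau]$, at most $\sup_{t\le\tau}|R_k(t)|$ additions are made at $k$. This proves both estimates. Every edge has an open endpoint, so no job overflows. ∎

## Appendix B: Proofs of Propositions 3 and 4

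We first show that approximate motion along the vectors $\delta_m$ produces an approximate orbit. We then show that a policy with little overflow produces such motion.

For $Y,Y'\in\mathbb R_+^{\mathcal D}$, define the *cost* $\kappa(Y,Y')$ as the minimum of $1+|Y'-Y|$ and the numbers $|Y'-Y-\delta_m|$, over modes $m$ for which both $Y$ and $Y'$ are supported on $\mathcal D_m$.

Call the step from $Y$ to $Y'$ *regular* if some mode attains the minimum, and fix such a mode. A regular step is $\delta_m$ plus an error of norm $\kappa$. An irregular step costs at least $1$, and we regard its whole increment as error.

**Lemma 4.** *If there is no $\eta$-orbit of length $N$, where $\eta\le1$, then every bounded sequence $(Y_n)$ in $\mathbb R_+^{\mathcal D}$ satisfies*
$$
\liminf_{n\to\infty}\frac1n\sum_{s<n}\kappa(Y_s,Y_{s+1})\ge\frac{c\eta}N .
$$

*Proof.* Consider a segment that starts with mass $|Y|=w$ and has $\lceil4(N+1)(w+1)\rceil$ steps. We claim that its total cost $\Gamma$ is at least $c\eta(w+1)$. The lemma follows by cutting the sequence into consecutive segments, whose lengths are bounded.

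If $w\le1/2$, the first step costs at least $1/2$, because every mode removes unit mass from its source. Suppose then that $w>1/2$ and $\Gamma\le c_1\eta w$, with $c_1$ small. Throughout the segment, the mass is within $\Gamma$ of $w$, and at most $\Gamma$ steps are irregular.

Let $s_0$ be the first regular step. Given $s_t$, with source bank $b_t=(p_t,\ell)$, let $s_{t+1}$ be the next regular step with source in layer $\ell+1$. Until that step occurs, the following hold.

- Layer $\ell+2$ starts empty and is fed only by errors. Its mass stays at most $\Gamma$, and it is the source of at most $\Gamma$ steps.
- Layer $\ell$ consequently receives mass at most $2\Gamma$. It is the source of at most $w+3\Gamma$ steps.
- The banks of layer $\ell$ other than $b_t$ start empty. They are the source of at most $2\Gamma$ steps.

Hence $s_{t+1}-s_t\le w+5\Gamma\le2w$, and $s_0,\ldots,s_{N+1}$ all occur within the segment. At time $s_{t+1}$, layer $\ell$ is empty, and all mass outside $b_{t+1}$ lies in layer $\ell+2$. That mass is at most $\Gamma$.

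For $1\le t\le N$, let $n_t\ge1$ count the steps in $[s_t,s_{t+1})$ with source $b_t$. Let $u^t\in U_{p_t}$ be the average of their corners. Bank $b_t$ is empty at time $s_{t+1}$, so
$$
Y_{s_t}(b_t)=n_t\beta(u^t)+O(\Gamma),\qquad n_t=w+O(\Gamma).
$$
Next, add the seven-dimensional vectors of all banks in layer $\ell+1$. The sum has norm at most $\Gamma$ at time $s_t$, and only $b_{t+1}$ contributes to it at time $s_{t+1}$. Therefore
$$
Y_{s_{t+1}}(b_{t+1})=n_t\beta(f_{p_t}(u^t))+O(\Gamma).
$$
Comparing the two displays gives $\|u^{t+1}-f_{p_t}(u^t)\|_\infty\le C\Gamma/w\le\eta$ for $t<N$, provided $c_1$ is small enough. This is an $\eta$-orbit of length $N$, a contradiction. ∎

*Proof of Proposition 3.* Take a stationary policy in steady state and an integer $1\le L<h$. Call a vertex *low* if $v_k\le L$, and let $I(t)$ be the set of low vertices.

**Step 1: the low set is usually independent.** For an edge $j=\{k,l\}$, put $q(n)=\mathbb P(v_k+v_l=n)$. An arrival of type $j$ either lowers this sum by one or overflows. Balancing level crossings gives
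$$
\lambda_jq(0)\le\zeta,\qquad \lambda_jq(n+1)\le\zeta+(d_k+d_l)q(n).
$$
Iterate up to $2L$ and sum over the edges. For a constant $C_0\ge1$, the set $I$ fails to be independent with probability at most $C_0^L\zeta$. Put
$$
\theta=C_0^L\zeta+2^{-L}+L/h .
$$

**Step 2: a low vertex is full at most about half the time.** Let $k\ne0$. A *slip* at $k$ is an arrival that can use $k$, finds $1\le v_k\le L$, and is not placed in $k$. Let $\Lambda_k\sigma_k(n)$ be the rate of slips at level $n$, and put $\sigma_k=\sum_{n=1}^L\sigma_k(n)$.

Since $\Lambda_k=2d_k$, balancing crossings gives, for $0\le n<L$,
$$
\pi_k(n+1)=\tfrac12\pi_k(n)+\sigma_k(n+1)-r_k(n),\qquad 0\le r_k(n)\le\frac Lh\pi_k(n),
$$
where $r_k$ accounts for wasted ticks. Iteration yields
$$
\pi_k(L)\le2^{-L}+\sigma_k. \tag{7}
$$
Summing the crossing equations and then using (7) yields
$$
\pi_k(0)\le\tfrac12\mathbb P(k\in I)+\tfrac12\pi_k(L)-\sigma_k+\frac Lh
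\le\tfrac12\mathbb P(k\in I)-\tfrac12\sigma_k+\theta. \tag{8}
$$

**Step 3: the low set usually belongs to a mode.** By (3), (8), (6) and Step 1,
$$
\begin{aligned}
W-\zeta&\le\mathbb Eg(I)-\tfrac12\sum_{k\ne0}\alpha_k\sigma_k+C\theta\\
&\le W-28\,\mathbb P(I\notin\{I_m\}_m)-\tfrac12\sum_{k\ne0}\alpha_k\sigma_k+C\theta .
\end{aligned}
$$
Together with (7), and the fact that no $I_m$ contains $0$, this gives
$$
\mathbb P(I\notin\{I_m\}_m)+\sum_{k\ne0}\sigma_k+\sum_k\pi_k(L)\le C\theta. \tag{9}
$$

Fix $\tau\ge1$. Call $[0,\tau]$ *pure with mode $m$* if $I(t)=I_m$ throughout, and there is no overflow, no slip, and no wasted tick at a low vertex.

The set $I$ changes at rate at most $2\sum_kd_k\pi_k(L)\le C\theta$. The other excluded events also have rate at most $C\theta$. Thus the interval is impure with probability at most $C\theta\tau$.

**Step 4: motion in a pure interval.** Put
$$
Y_n=\bigl((v_i(n\tau)-L)^+/\tau\bigr)_{i\in\mathcal D},\qquad
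\chi=\frac L\tau+\tau^{-1/2}+\theta\tau .
$$
The sequence $(Y_n)$ is bounded and stationary. The variable $\tau|Y_1-Y_0|$ is at most the number of arrivals and ticks, which is Poisson with mean $O(\tau)$. Hence
$$
\mathbb E[1+|Y_1-Y_0|;\ \text{impure}]\le C\chi. \tag{10}
$$

Suppose the interval is pure with mode $m$. Then $Y_0$ and $Y_1$ are supported on $\mathcal D_m$. Let $Z_m$ be the time in $[0,\tau]$ during which $v_m=0$. As there are no slips or wasted ticks at $m$,
$$
v_m(\tau)-v_m(0)=d_m\tau-2d_m(\tau-Z_m)+R_m .
$$
Here $R_m$ is the compensated count of ticks at $m$, minus the compensated count of arrivals that can use $m$ and find $v_m>0$. It follows that $|Z_m-\tau/2|\le L+|R_m|$.

Each $i\in\mathcal D_m$ accepts all its captive jobs. It also accepts every job of type $\{m,i\}$ that finds $v_m=0$, since none overflows. Therefore
$$
\begin{aligned}
v_i(\tau)-v_i(0)&\le(d_i-\alpha_i)\tau-\lambda_{mi}Z_m+R_{mi}\\
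&\le\tau\delta_m(i)+6L+6|R_m|+|R_{mi}|,
\end{aligned}
$$
where $R_{mi}$ is the corresponding combination of compensated counts. The finitely many variables $R_m,R_{mi}$ are defined on the whole probability space and have second moments $O(\tau)$.

On pure intervals, set $\Delta=Y_1-Y_0-\delta_m$. We have shown that $\mathbb E[|\Delta^+|;\ \text{pure}]\le C\chi$. The coordinates of $\Delta$ sum to $|Y_1|-|Y_0|$, whose unconditional mean is zero. Consequently
$$
\mathbb E[|\Delta|;\ \text{pure}]
=2\,\mathbb E[|\Delta^+|;\ \text{pure}]+\mathbb E[|Y_1|-|Y_0|;\ \text{impure}]\le C\chi. \tag{11}
$$
By (10) and (11), $\mathbb E\kappa(Y_0,Y_1)\le C\chi$.

**Step 5: choice of scales.** Lemma 4, Fatou's lemma and stationarity give $\chi\ge c\eta/N$. If $\tau\ge4$, $L=\lceil2\log_2\tau\rceil$ and $h\ge\tau^2$, then
$$
\chi\le C\tau^{-1/2}+\tau C_0^L\zeta. \tag{12}
$$
Take $\tau=(C_1N/\eta)^2$ with $C_1$ a sufficiently large constant. Then $\tau C_0^L\zeta\ge c\eta/N$. Since $C_0^L$ is bounded by a fixed power of $\tau$ and $N/\eta\ge2$, the proposition follows. ∎

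*Proof of Proposition 4.* Steps 1–4 and (12) hold for every affine system. Suppose that $\chi$, and hence $\theta$, is smaller than a sufficiently small constant. Stationarity, (10) and (11) give
$$
\Bigl|\sum_m\mathbb P(\text{pure with mode }m)\,\delta_m\Bigr|\le C\chi<1 .
$$
Since $|\delta_m|=2$, none of these probabilities is at least $3/4$. Their sum is at least $7/8$. Thus there are distinct modes $m,m'$ for which $\mathbb P(I=I_m)$ and $\mathbb P(I=I_{m'})$ are both at least $1/(8M)$.

By symmetry, assume that jobs of type $\{m,m'\}$ list $m'$ first with probability at least $1/2$. When $I=I_m$ and $v_m>0$, each such choice is a slip at $m$. By (8) and (9), the slip rate at $m$ is at least
$$
\mathbb P(I=I_m)-\pi_m(0)\ge\tfrac12\mathbb P(I=I_m)-C\theta\ge\frac1{16M}-C\theta .
$$
This contradicts (9). Hence $\chi\ge c$, and (12), with $\tau$ a large constant, gives $\zeta\ge c$ for $h\ge C$. ∎

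## Appendix C: Proof of Lemma 3

**Two stacks.** Code states and tape symbols by binary words of one common length. The left stack holds the cells to the left of the head. The right stack holds the state on top, followed by the scanned cell and the cells to its right. There are eight elementary operations: push or pop a specified bit on a specified stack.

Each instruction gives words in these operations, called *blocks*.

- For $(q,a)\mapsto(q',a',\mathrm{right})$: pop $q,a$ from the right stack, push $a'$ on the left, and push $q'$ on the right.
- For $(q,a)\mapsto(q',a',\mathrm{left})$, there is one block for each symbol $b$: pop $q,a$ from the right, pop $b$ from the left, and push $a',b,q'$ on the right.

A sequence of operations is *consistent* if every pop that matches an earlier push names the same bit. Consistent concatenations of $t$ blocks describe exactly the $t$-step runs of $\mathsf T$, with unmatched pops specifying the initial configuration.

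Let $\omega$ list all the blocks, each preceded by a separator $\#$, and let $n$ be its length. Number the nine letters from $0$ to $8$.

**The pieces.** Coordinates $u_1,u_2$ hold the stacks. Pushing bit $a$ is the map $u\mapsto(u+2a)/3$. Popping it is the inverse map, restricted to $[2a/3,(2a+1)/3]$.

Coordinate $u_3$ holds a stack of letters in the same way, using $u\mapsto(u+2a)/17$ for $0\le a\le8$. Let $\langle\omega\rangle$ be the result of pushing $\omega$ onto $0$ in reverse order. Coordinate $u_4$ is a clock, and $u_5,u_6$ are flags.

A *reading piece* is specified by a letter and by values of $u_5,u_6\in\{0,1\}$. It requires those flag values and $u_4\ge1/n$. It pops the letter from $u_3$ and subtracts $1/n$ from $u_4$. In addition:

- If the letter is an operation, the piece performs it when $u_5=1$, with the corresponding restriction of the domain, and ignores it when $u_5=0$.
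- If the letter is $\#$, there are two pieces. One sets $u_5=0$, and the other sets $u_5=u_6=1$.

One *reload piece* requires $u_4=0$ and $u_6=1$. It sets $(u_3,u_4,u_5,u_6)=(\langle\omega\rangle,1,0,0)$. Coordinates not mentioned are unrestricted and unchanged. There are $8\cdot4+2\cdot4+1=41$ pieces.

**Immortal machines.** Encode the stacks of an infinite run in ternary with digits $0$ and $2$. On each pass through $\omega$, execute the block for the next step and skip the others. This gives an infinite orbit.

**Other machines.** Suppose $\mathsf T$ is not immortal and every run visits at most $S$ cells. No run has $T=2^{3nS}$ steps, since such a run would repeat a configuration. Put
$$
N=(n+1)(T+1),\qquad H=3nS,\qquad\eta=\frac{17^{-n-1}3^{-H}}{4N}.
$$
Then $N/\eta\le2^{CnS}$. Suppose there is an $\eta$-orbit of length $N$.

The flags are read correctly, because their tested values are $0$ and $1$. Since $(n+1)\eta<1/(2n)$, the clock permits at most $n$ consecutive readings, and exactly $n$ between consecutive reloads.

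After a reload and $r<n$ readings, the error in $u_3$ is at most $17^{r+1}\eta<1/17$. This is smaller than the gap between letter intervals, so each complete pass reads exactly $\omega$. The flag $u_6$ forces it to execute at least one whole block. The orbit contains $T$ complete passes and therefore executes at least $T$ blocks in them.

The first $T$ of these blocks cannot be consistent. Consider their first inconsistent pop. The preceding complete blocks form a run, so up to this pop each stack height varies by at most $n(S+2)\le H$.

Between the matching push and this pop, the operations on that stack are balanced and consistent. Their affine maps therefore compose to the identity. Each of the at most $N$ intervening errors is multiplied by at most $3^H$.

The value before the pop is thus within $N3^H\eta<1/3$ of the interval for the pushed bit. It cannot lie in the interval for the opposite bit, which is a contradiction. ∎

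## Appendix D: Proof of Theorem 2

We reduce from the problem of deciding whether a graph $G$ with $n$ vertices has an independent set of size $s$, where $1\le s\le n$.

Give each edge of $G$ rate $1$, and give each vertex $\alpha_k=2$ and $d_k=n+2$. Add a vertex $0$ with $\alpha_0=0$, joined to every vertex of $G$ by an edge of rate $2n(n+2)$. Choose $d_0$ so that $W=2s-1$. Then $d_0$ is a positive integer, $d=O(n^3)$, and $d-\sum_j\lambda_j=2n-2s+1>0$.

Suppose $G$ has an independent set $I$ of size $s$. Close it, and split the edges between open vertices of $G$ evenly. Excluding its edge to $0$, each open vertex of $G$ has drift in $[1,n]$. Choose the probability on that edge to make its drift zero. Since $d_l/\Lambda_l\le1/(2n)$ for $l\in I$, (5) gives
$$
\delta(0)=1-2\sum_{l\in I}\frac{d_l}{\Lambda_l}\in[0,1].
$$
Apply Lemma 2 repeatedly with $y=0$ and $\tau=w=h^{2/3}$, resetting after each stage. Lemma 1 gives $x\ge d-1-o(1)$ and $z=o(1)$. Hence $e^*\ge(d-1)/(3d-1)\ge1/4$.

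Suppose instead that $G$ has no such set. The number of its vertices with $v_k=0$ is then at most $s-1$ plus the number of edges of $G$ with both endpoints full. The latter number has mean at most $\zeta$, because each such edge causes overflow at rate $1$. By (3),
$$
2s-1-\zeta\le2\sum_{k\ne0}\pi_k(0)\le2(s-1+\zeta).
$$
Thus $\zeta\ge1/3$ under every policy, and (2) gives $e^*\le12d/Q$. Taking $Q=(12d)^{\lceil2/\epsilon\rceil+\lceil 1/(1-\epsilon)\rceil}$ makes $e^*\le Q^{-1+\epsilon}<1/4$, and this $Q$ is polynomial in $n$. ∎
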